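\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\nci}{\not\!\perp\!\!\!\perp}
\newcommand{\Anc}{\textnormal{Anc}}
\newcommand{\Sep}{\textnormal{Sep}}
\newcommand{\Fam}{\textnormal{Fam}}
\newcommand{\Inv}{\textnormal{Inv}}
\newcommand{\FCI}{\textnormal{FCI}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\proj}{{\downarrow}}
\newcommand{\sto}{\mathrel{{\ast}\mkern-6mu\rightarrow}}
\newcommand{\sfrom}{\mathrel{\leftarrow\mkern-6mu{\ast}}}
\newcommand{\circstar}{\mathrel{{\circ}\mkern-4mu{-}\mkern-4mu{\ast}}}
\newcommand{\tailstar}{\mathrel{{-}\mkern-4mu{\ast}}}
\newcommand{\startail}{\mathrel{{\ast}\mkern-4mu{-}}}

\newtheorem{definition}{Definition}
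\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{One Half Is the Limit For Efficient Orientation\\
with Cycles, Latent Variables \& Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cyclic Causal Inference (CCI) algorithm is sound under cycles, latent
variables and selection bias (CLS), but it is not complete. We determine how
much better an efficient algorithm can do when the data happen to come from an
acyclic process. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm
that is sound under CLS always orients a $1/2+\varepsilon$ fraction of the
identifiable endpoints, even if it is handed a DAG that fits the data perfectly.
In particular, CCI has no efficient completion. The constant is exact. Two rules
that are sound under CLS, and that need $O(p^4)$ additional tests on $p$
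variables, recover at least half of the endpoints oriented by FCI on every
acyclic process with latent variables. The corresponding fraction for CCI can be
$O(1/p)$. If the acyclic process also has selection bias, then FCI may orient
every endpoint while no sound algorithm can orient any.
\end{abstract}

\section{The Problem}

An investigator who analyzes observational data seldom knows whether the system
under study contains feedback. She can assume that it does not and run FCI, which
handles latent variables and selection bias \citep{Spirtes00}. Once the skeleton
is known, FCI orients in polynomial time every endpoint that the conditional
independence (CI) relations determine \citep{Zhang08}. Alternatively, she can run
a constraint-based (CB) algorithm that stays sound under cycles, latent variables
and selection bias (CLS). She would then like to know what this caution costs her
if the system was acyclic after all.

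\citet{Strobl18} raised this question when he introduced CCI, the first CB
algorithm for linear structural equation models under CLS. He remarked that CCI
cannot recover all of FCI's endpoints, and he set the goal of recovering most of
them. On sparse random DAGs, CCI recovered about 90\% on average. Part of the
shortfall is unavoidable because the CI relations do not determine the endpoint.
The rest reflects the incompleteness of CCI, and one may hope to remove it with
better orientation rules.

Later work has not said how far this hope can be realized. \citet{Mooij20} showed
that feedback costs nothing under $\sigma$-separation without selection bias,
since FCI itself remains sound and complete. Linear models however obey the
stronger d-separation property. For d-separation, Markov equivalence of cyclic
graphs without latent variables is decidable in polynomial time
\citep{Richardson96,Claassen23}, and \citet{Claassen23} name sound and complete
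discovery with latent variables as the next goal. The SAT based procedure of
\citet{Hyttinen13} allows cycles and latent variables but has no polynomial bound
on its running time. The closest hardness result is due to \citet{Wang26}, who
proved that complete orientation of acyclic models is NP-hard when background
knowledge is supplied. Their problem is easy without that knowledge.

This paper shows that the mere possibility of linear feedback makes complete
orientation intractable, and it locates the exact threshold. Orienting a
$1/2+\varepsilon$ fraction of the identifiable endpoints is NP-hard, with no
background knowledge, even when the CI relations are those of a known DAG on the
observed variables. The reason is that feedback and confounding can together
imitate a causal relation that holds in every acyclic explanation of the data.
In the other direction, we give a sound algorithm that attains $1/2$ for every
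acyclic process with latent variables. Its rules are in the style of
\citet{Claassen11}, who derived all of FCI's endpoints from minimal
(in)dependencies, transitivity and acyclicity. Their derivation may invoke
acyclicity at every step of a long chain of inferences. We show that one of the
endpoints of each edge with an arrowhead can be reached without invoking it.

Sections \ref{sec_graph} and \ref{sec_inv} fix terminology. Section
\ref{sec_overview} states the results, and Section \ref{sec_trace} works through
a small example. Section \ref{sec_details} gives the constructions and the main
lemmas. We conclude in Section \ref{sec_conc}. The Appendix reviews the parts of
FCI and CCI that we need and contains the proofs.

\section{Graph Terminology} \label{sec_graph}

Italic capitals denote vertices and bold capitals denote sets. A directed graph
$\GG$ may contain cycles but no self-loops. Its vertices are partitioned into
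observed, latent and selection variables $\bm{O}$, $\bm{L}$ and $\bm{S}$, and we
set $p=|\bm{O}|$. Every vertex is its own ancestor. We write
\[
X \le Y \quad\text{for}\quad X\in\Anc(\{Y\}\cup\bm{S}).
\]
This relation is transitive. For observed variables, $A\ci B\mid\bm{T}$ means
that $A$ and $B$ are d-separated given $\bm{T}\cup\bm{S}$. The \emph{oracle} of
$\GG$ answers these queries. Two graphs with the same $\bm{O}$ are
\emph{equivalent} if they have the same oracle; their latent and selection
variables may differ. Every directed graph has a faithful linear Gaussian model
with independent errors \citep{Spirtes95}. Faithfulness holds for generic
coefficients, so these may be taken small enough for the model to equilibrate.

The \emph{family} of a vertex consists of the vertex and its parents. The
\emph{moral graph} joins any two vertices that lie in a common family. For
$\bm{W}\subseteq\bm{O}$, let $\MM(\bm{W})$ be the moral graph of the subgraph
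induced by $\Anc(\bm{W}\cup\bm{S})$, with $\bm{S}$ then deleted. With or without
cycles, we have \citep{Lauritzen90,Spirtes95}:
\begin{equation}\label{eq_moral}
A\ci B\mid\bm{T} \iff \bm{T}\text{ separates $A$ from $B$ in }
\MM(\{A,B\}\cup\bm{T}).
\end{equation}
The \emph{projection} $\KK\proj\bm{W}$ of an undirected graph $\KK$ joins two
vertices of $\bm{W}$ when $\KK$ has a path between them with no interior vertex
in $\bm{W}$. A vertex is \emph{simplicial} if its neighbors form a clique.
Deleting a simplicial vertex outside $\bm{W}$ does not change the projection. Let
$\HH(\bm{W})=\MM(\bm{W})\proj\bm{W}$. By \eqref{eq_moral}, $A$ and $B$ are
adjacent in $\HH(\bm{W})$ exactly when $A\nci B\mid\bm{W}\setminus\{A,B\}$. Two
directed graphs are therefore equivalent if and only if they have the same
$\HH(\bm{W})$ for all $\bm{W}\subseteq\bm{O}$.

A separating set is \emph{minimal} if none of its proper subsets separates. We
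use the following known result throughout:
\begin{lemma}[{\citealp[Lemmas 7 and 8]{Strobl18}}]\label{lem_basic}
In every directed graph:
\begin{enumerate}[label=(\alph*)]
\item If $A\ci B\mid\bm{T}$ but $A\nci B\mid\bm{T}\cup\{Y\}$, then
$Y\notin\Anc(\{A,B\}\cup\bm{T}\cup\bm{S})$.
\item Every minimal separating set of $A$ and $B$ lies in
$\Anc(\{A,B\}\cup\bm{S})$.
\end{enumerate}
\end{lemma}

We also need a description of $\HH(\bm{W})$ that does not mention latent
variables. For $V\in\bm{O}\cup\bm{S}$, let $\Lambda(V)$ consist of $V$ and every
vertex with a directed path to $V$ on which all vertices except $V$ are latent.
A vertex $U\in\bm{O}\cup\bm{S}$ is a \emph{projected parent} of $V$ if it is a
parent of a member of $\Lambda(V)$. We write $U\sim V$ if $\Lambda(U)$ and
$\Lambda(V)$ intersect. The \emph{closure} of $\bm{W}$ is
$\overline{\bm{W}}=\bm{O}\cap\Anc(\bm{W}\cup\bm{S})$, and $\bm{W}$ is
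\emph{closed} if it equals its closure. Note that
$\HH(\bm{W})=\HH(\overline{\bm{W}})\proj\bm{W}$. The \emph{districts} of a closed
set $\bm{W}$ are the connected components of $\sim$ on $\bm{W}\cup\bm{S}$. Let
$\Fam(\Delta)$ consist of the district $\Delta$ and the projected parents of its
members.
\begin{lemma}\label{lem_district}
Let $\bm{W}$ be closed. Two vertices of $\bm{W}$ are adjacent in $\HH(\bm{W})$ if
and only if both lie in $\Fam(\Delta)$ for some district $\Delta$ of $\bm{W}$.
\end{lemma}
\noindent This is the familiar augmentation criterion
\citep{Koster02,Richardson03}; we include a proof for our setting. When we
construct a graph, ``add $U\sim V$'' means that we add a new latent variable
with no parents and with children $U$ and $V$.

\section{Invariant Endpoints} \label{sec_inv}

The \emph{maximal almost ancestral graph} (MAAG) of $\GG$ joins two observed
variables when no set separates them \citep{Strobl18}. On an edge between $X$ and
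$Y$, the endpoint at $X$ is a tail if $X\le Y$ and an arrowhead otherwise. An
asterisk stands for an arbitrary endpoint. When $\GG$ is a DAG, its MAAG is its
maximal ancestral graph (MAG), and the oracle coincides with m-separation in the
MAG \citep{Richardson02}.

Equivalent graphs have MAAGs with the same adjacencies, but their endpoints may
differ.
\begin{definition}[Invariant Endpoint]
An endpoint of the MAAG of $\GG$ is invariant if it is the same in the MAAG of
every directed graph equivalent to $\GG$, with cycles, latent variables and
selection variables allowed. We denote the set of invariant endpoints by
$\Inv(\GG)$.
\end{definition}
A CB algorithm is \emph{sound under CLS} if, for every directed graph, the
endpoints that it orients from the oracle agree with the MAAG. Such an algorithm
can only orient members of $\Inv(\GG)$. It is \emph{complete} if it orients all
of them.

For a DAG $\DD$, let $\FCI(\DD)$ denote the set of endpoints that FCI orients.
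These are exactly the endpoints shared by all DAGs equivalent to $\DD$
\citep{Zhang08}. Hence $\Inv(\DD)\subseteq\FCI(\DD)$.

\section{Overview of the Results} \label{sec_overview}

Our main result is the following lower bound. The DAG is part of the input, so
the difficulty does not come from skeleton discovery or from the number of CI
tests.
\begin{theorem}\label{thm_hard}
Fix $0<\varepsilon<1/4$, and let the input be a DAG $\DD$ with
$\bm{L}=\bm{S}=\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item Deciding whether a given tail in $\FCI(\DD)$ is invariant is coNP-hard.
\item It is NP-hard to distinguish
$|\Inv(\DD)|\le(\frac12+\varepsilon)|\FCI(\DD)|$ from
$|\Inv(\DD)|\ge(1-\varepsilon)|\FCI(\DD)|$.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always
outputs a subset of $\Inv(\DD)$ of size at least
$(\frac12+\varepsilon)|\Inv(\DD)|$.
\end{enumerate}
All three statements remain true if selection bias is known to be absent, that
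is, if invariance only refers to graphs with $\bm{S}=\emptyset$.
\end{theorem}

Algorithm 1 matches the bound. It keeps a list of statements about $\le$, and the
list includes statements about non-adjacent pairs. We write
$\bm{W}_{AB}=\{A,B\}\cup\Sep(A,B)$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1}
\begin{enumerate}[leftmargin=1.6em]
\item Find the adjacencies of the MAAG and a minimal separating set $\Sep(A,B)$
for every non-adjacent pair, for example with Step 1 of CCI.
\item For every non-adjacent pair $A,B$ and every $X\in\bm{O}$, let
$\bm{W}=\bm{W}_{AB}\cup\{X\}$. For every observed $Y\notin\bm{W}$, record
$Y\not\le X$ if some distinct $U,V\in\{A,B,X\}$ satisfy
\[
U\ci V\mid\bm{W}\setminus\{U,V\}\quad\text{and}\quad
U\nci V\mid(\bm{W}\cup\{Y\})\setminus\{U,V\}.
\]
\item Repeat until nothing changes: if $X\in\Sep(U,Y)$, and either $X\not\le U$
or $U\le Y$ has been recorded, then record $X\le Y$.
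\item On every edge between $X$ and $Y$, place a tail at $X$ if $X\le Y$ has been
recorded, and an arrowhead at $X$ if $X\not\le Y$ has been recorded.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm_half}
Algorithm 1 is sound under CLS. After Step 1, it takes polynomial time and
$O(p^4)$ queries. Suppose that the oracle is that of a DAG $\DD$, possibly with
latent and selection variables.
\begin{enumerate}[label=(\alph*)]
\item For every arrowhead $X\sto Y$ in the output of FCI, either Algorithm 1
orients that arrowhead, or FCI outputs $X\to Y$ and Algorithm 1 orients the tail.
\item If $\DD$ has no selection variables, then Algorithm 1 orients at least
$\frac12|\FCI(\DD)|\ge\frac12|\Inv(\DD)|$ endpoints.
\item If $\DD$ is given, then the whole algorithm runs in polynomial time.
\end{enumerate}
\end{theorem}

For acyclic processes without selection bias, $1/2$ is thus optimal in two
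senses. It is the largest fraction of FCI's endpoints that any sound algorithm
can guarantee, and this holds unconditionally by Lemma \ref{lem_yes} or
Proposition \ref{prop_chain} below. It is also the largest fraction of the
invariant endpoints that a polynomial time algorithm can guarantee, unless
$\mathrm{P}=\mathrm{NP}$.

Two examples complete the picture. The first shows that CCI has no constant
guarantee, so appending Steps 2--4 to CCI is a real improvement. The second shows
that Theorem \ref{thm_half}(b) needs its hypothesis.
\begin{proposition}\label{prop_chain}
For every even $n\ge6$, there is a DAG with $p=n+3$, maximum degree 4 and
$\bm{L}=\bm{S}=\emptyset$ on which FCI orients $4n-2$ endpoints, at most $2n+2$
endpoints are invariant, Algorithm 1 orients at least $2n-1$, and CCI orients at
most $9$.
\end{proposition}
\begin{proposition}\label{prop_sel}
For every $p\ge8$, there is a DAG with selection variables and a connected MAG on
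which FCI orients every endpoint, although no endpoint is invariant.
\end{proposition}

\section{Algorithm Trace} \label{sec_trace}

One expects feedback to endanger FCI's arrowheads, because an effect may also be
a cause. The following example shows that it endangers the tails too.

Let $\DD$ be the complete DAG with order $A,Z,B,C_1,C_2,Y$, minus the three edges
$A\to Z$, $A\to B$ and $B\to Y$. FCI places arrowheads at $C_1$ and $C_2$ on the
edges from $A$, $Z$ and $B$. It then orients $C_1\to Y$, and the discriminating
path $\langle B,C_1,Z,Y\rangle$ yields $Z\to Y$. Every acyclic explanation of the
data therefore has $Z\le Y$.

Now let $\GG$ consist of
\begin{gather*}
Z\to B,\qquad A\to C_1,C_2,Y,\qquad C_1\rightleftarrows C_2,\qquad
C_1,C_2\to Y,\\
B\sim C_1,\qquad Z\sim C_2,\qquad Z\sim Y.
\end{gather*}
The two graphs agree on subsets of $\{A,Z,B\}$. For any other $\bm{W}$, both give
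a complete $\HH(\bm{W})$, except that $\HH(\bm{O})$ lacks the edge between $B$
and $Y$. For $\GG$, this follows by applying Lemma \ref{lem_district} to the six
closed sets that contain $\{A,C_1,C_2\}$. In particular, the districts
$\{B,C_1\}$ and $\{Z,C_2,Y\}$ of $\bm{O}$ give the cliques
$\bm{O}\setminus\{Y\}$ and $\bm{O}\setminus\{B\}$. So $\GG$ is equivalent to
$\DD$, yet $Z$ is not an ancestor of $Y$ in $\GG$.

Algorithm 1 treats the edges $Z\to Y$ and $C_1\to Y$ as follows:
\begin{enumerate}[label=Step \arabic*:,leftmargin=2cm]
\item Finds $\Sep(A,Z)=\Sep(A,B)=\emptyset$ and $\Sep(B,Y)=\{A,Z,C_1,C_2\}$.
\item Records $Y\not\le Z$ because $A\nci Z\mid Y$, and $C_1\not\le B$ because
$A\nci B\mid C_1$.
\item Records $C_1\le Y$.
\item Orients the arrowhead of $Z\to Y$ and the tail of $C_1\to Y$.
\end{enumerate}

The cycle in $\GG$ matters because its two vertices belong to different
districts. A cycle with $k$ vertices can meet up to $k$ districts, but no more.
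Our reduction turns this limit into the budget of a covering problem.

\section{Details} \label{sec_details}

\subsection{The Lower Bound}

We start from a restricted form of set cover. Two sets are \emph{incomparable} if
neither contains the other.
\begin{lemma}\label{lem_cover}
Given $\bm{B}=\{B_1,\dots,B_n\}$, subsets $\bm{F}_1,\dots,\bm{F}_n,\bm{E}$ of
$\bm{B}$ and $1\le k\le n$, it is NP-hard to decide whether $\bm{E}$ equals the
union of at most $k$ of the $\bm{F}_j$. This holds under the following
conditions:
\begin{enumerate}[label=(C\arabic*)]
\item $B_j\in\bm{F}_j$ for all $j$, the $\bm{F}_j$ are pairwise incomparable, and
$\bm{F}_1$ is incomparable with $\bm{E}$.
\item Any two elements of $\bm{B}$ lie in a common $\bm{F}_j$.
\item The graph with edges $B_i\to B_j$ for $B_i\in\bm{F}_j\setminus\{B_j\}$ is
strongly connected.
\end{enumerate}
\end{lemma}
\noindent We call such a union a \emph{cover}.

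Fix an instance and an integer $N>n$. The DAG $\DD$ has the following vertices,
all observed, in the following total order $\preceq$:
\[
\underbrace{A_1,\ A_2,\ \bm{Z},\ \bm{B}}_{\text{early}},\
\underbrace{\bm{C}_0,\ C_1,\dots,C_{n+1},\ \bm{Y}}_{\text{late}}.
\]
Here $\bm{Z}=\{Z_0,\dots,Z_{N-1}\}$, $|\bm{C}_0|=k$ and $|\bm{Y}|=N$. Set
$\bm{F}_{n+1}=\bm{F}_1$. To each late vertex $V$ we assign the set
\[
\bm{P}(V)=\begin{cases}\bm{E}&\text{if }V\in\bm{C}_0,\\
\bm{F}_i&\text{if }V=C_i,\\ \emptyset&\text{if }V\in\bm{Y}.\end{cases}
\]
The vertices $A_1$ and $A_2$ have no parents. The other parent sets appear in the
middle column of Table \ref{tab_parents}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Vertex & Parents in $\DD$ & Observed parents in $\GG$\\ \hline
$Z\in\bm{Z}$ & preceding members of $\bm{Z}$ & $\bm{Z}\setminus\{Z\}$\\[2pt]
$B_j$ & $A_1$, $\bm{Z}$, preceding members of $\bm{B}$ &
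$A_1$, $\bm{Z}$, $\bm{F}_j\setminus\{B_j\}$\\[2pt]
late $V$ & $A_1$, $A_2$, $\bm{Z}$, $\bm{P}(V)$, &
$A_1$, $A_2$, $\bm{C}_0\setminus\{V\}$,\\
& preceding late vertices & preceding late vertices
\end{tabular}
\caption{The DAG $\DD$, and the cyclic graph $\GG$ obtained from a cover.}
\label{tab_parents}
\end{table}

Suppose that a cover exists. Choose indices $j(V)\in\{1,\dots,n\}$ for
$V\in\bm{C}_0$, with repetitions allowed, such that
$\bigcup_{V\in\bm{C}_0}\bm{F}_{j(V)}=\bm{E}$. Set $j(C_i)=i$ for $i\le n$,
$j(C_{n+1})=1$, and $j(Y)=0$ for $Y\in\bm{Y}$. The graph $\GG$ has no selection
variables and has the observed parents in the right column of Table
\ref{tab_parents}. For every late $V$ we add $V\sim Z_{j(V)}$, and we also add
$V\sim B_{j(V)}$ if $j(V)\ne0$.

\begin{lemma}\label{lem_yes}
If a cover exists, then $\GG$ is equivalent to $\DD$, and no member of $\bm{Z}$
is an ancestor of a member of $\bm{Y}$ in $\GG$.
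\end{lemma}

The converse has to account for all equivalent graphs, whatever their cycles,
latent variables and selection variables.
\begin{lemma}\label{lem_no}
If some directed graph equivalent to $\DD$ has $Z\not\le Y$ for some
$Z\in\bm{Z}$ and $Y\in\bm{Y}$, then a cover exists.
\end{lemma}
\noindent The idea is that $Z\not\le Y$ forbids all directed paths from $\bm{B}$
to $\bm{C}_0,C_1,\dots,C_n$. The adjacencies between these vertices and $\bm{B}$
must then come from shared districts. The vertices $C_1,\dots,C_n$ need $n$
different districts, which exhausts $\bm{B}$. Hence $\bm{C}_0$ has to assemble
$\bm{E}$ from at most $k$ of the same sets $\bm{F}_j$.

The $N^2$ tails on the edges from $\bm{Z}$ to $\bm{Y}$ are therefore all
invariant if no cover exists, and none is invariant otherwise. For large $N$,
they make up almost half of $\FCI(\DD)$.

\subsection{The Matching Guarantee} \label{sec_guarantee}

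In this subsection, $\DD$ is an arbitrary DAG with latent and selection
variables, $\DD'$ is its MAG, and $\le$ refers to $\DD$. We introduce two kinds
of evidence for an arrowhead.
\begin{definition}[Witnesses]
We write $Y\rhd X$ if there are non-adjacent $A,B$ such that
\[
X\in\Anc(\{A,B\}\cup\bm{S}),\qquad Y\notin\bm{W}_{AB},\qquad
A\nci B\mid\Sep(A,B)\cup\{Y\}.
\]
We write $X\Rightarrow Y$ if $\DD'$ contains a path
$V_0\sto V_1\to\cdots\to V_r$ with $r\ge2$, $V_{r-1}=X$ and $V_r=Y$, such that
$V_1\rhd V_0$ and $Y$ is adjacent to none of $V_0,\dots,V_{r-2}$.
\end{definition}
\noindent The two relations parallel the two cases in Lemma 7 of
\citet{Claassen11}. Their second case may rest on an earlier arrowhead that was
itself inferred from acyclicity. Ours carries a path all the way back to a
dependence that can be tested. Part (c) of the next lemma lets us maintain that
path.

\begin{lemma}\label{lem_witness}
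The following statements hold:
\begin{enumerate}[label=(\alph*)]
\item If $Y\rhd X$, $X'\le X$ and $Y\le Y'$, then $Y'\rhd X'$.
\item If $A\sto Y\sfrom B$ is a v-structure in $\DD'$, then $Y\rhd X$ for all
$X\in\bm{W}_{AB}$.
\item Suppose that $X\Rightarrow Y$, that $Y\to Z$ is in $\DD'$, and that
$Z\rhd Y$ fails. Then $X\Rightarrow Z$ if $X$ and $Z$ are adjacent, and
$Y\Rightarrow Z$ otherwise.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_fci}
If FCI orients $X\sto Y$, then $Y\rhd X$ or $X\Rightarrow Y$.
\end{lemma}

The definitions of the witnesses refer to $\DD$, which Algorithm 1 does not know.
The algorithm nevertheless detects both kinds:
\begin{lemma}\label{lem_record}
Algorithm 1 records $Y\not\le X$ whenever $Y\rhd X$, and it records $X\le Y$
whenever $X\Rightarrow Y$.
\end{lemma}

\subsection{The Two Examples} \label{sec_examples}

Proposition \ref{prop_chain} uses a second order Markov chain. Let $\DD_n$ have
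the edges $A_1\to X_0\leftarrow A_2$, as well as $X_i\to X_j$ for all
$0\le i<j\le n$ with $j-i\le2$. CCI stalls near $X_0$, because its propagation
rules do not fire inside a strip of triangles. Step 3 of Algorithm 1 continues to
the end of the chain.

For Proposition \ref{prop_sel}, partition $\bm{O}$ into sets
$\bm{Q}_1,\dots,\bm{Q}_4$ with at least two vertices each. Let $\KK$ be the union
of the four cliques $\bm{Q}_i\cup\bm{Q}_{i+1}$, with indices modulo 4. For every
edge of $\KK$, the DAG has a selection variable whose parents are the two ends of
that edge. It has no other edges.

\section{Conclusion} \label{sec_conc}

On acyclic processes without selection bias, the worst case guarantee of CCI can
be raised from a vanishing fraction of FCI's endpoints to one half, and no
further. Even the endpoints that remain identifiable cannot all be found
efficiently unless $\mathrm{P}=\mathrm{NP}$. Linear models under CLS thus have no
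analogue of the efficient and complete rules of \citet{Zhang08}.

Our bounds concern algorithms that use only CI relations; methods that exploit
other features of the distribution may identify more. The guarantee of one half
applies to oracles that some acyclic model fits, and on other oracles we only
claim soundness. Finally, the hard instances are dense. We leave open the
complexity at bounded degree, as well as whether the problem in Theorem
\ref{thm_hard}(a) belongs to coNP.

\begin{thebibliography}{99}

\bibitem[Claassen and Heskes(2011)]{Claassen11}
T.~Claassen and T.~Heskes. A logical characterization of constraint-based causal
discovery. In \emph{Proceedings of UAI}, 2011. arXiv:1202.3711.

\bibitem[Claassen and Mooij(2023)]{Claassen23}
T.~Claassen and J.~M. Mooij. Establishing Markov equivalence in cyclic directed
graphs. In \emph{Proceedings of UAI}, 2023. arXiv:2309.03092.

\bibitem[Garey and Johnson(1979)]{Garey79}
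M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman,
1979.

\bibitem[Hyttinen et~al.(2013)]{Hyttinen13}
A.~Hyttinen, P.~O. Hoyer, F.~Eberhardt and M.~J\"arvisalo. Discovering cyclic
causal models with latent variables: a general SAT-based procedure. In
\emph{Proceedings of UAI}, 2013.

\bibitem[Koster(2002)]{Koster02}
J.~T.~A. Koster. Marginalizing and conditioning in graphical models.
\emph{Bernoulli}, 8:817--840, 2002.

\bibitem[Lauritzen et~al.(1990)]{Lauritzen90}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen and H.-G. Leimer. Independence
properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.

\bibitem[Mooij and Claassen(2020)]{Mooij20}
J.~M. Mooij and T.~Claassen. Constraint-based causal discovery using partial
ancestral graphs in the presence of cycles. In \emph{Proceedings of UAI}, 2020.
arXiv:2005.00610.

\bibitem[Richardson(1996)]{Richardson96}
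T.~Richardson. A polynomial-time algorithm for deciding Markov equivalence of
directed cyclic graphical models. In \emph{Proceedings of UAI}, 1996.

\bibitem[Richardson(2003)]{Richardson03}
T.~Richardson. Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30:145--157, 2003.

\bibitem[Richardson and Spirtes(2002)]{Richardson02}
T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of
Statistics}, 30:962--1030, 2002.

\bibitem[Spirtes(1995)]{Spirtes95}
P.~Spirtes. Directed cyclic graphical representations of feedback models. In
\emph{Proceedings of UAI}, 1995.

\bibitem[Spirtes et~al.(2000)]{Spirtes00}
P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}.
MIT Press, second edition, 2000.

\bibitem[Strobl(2018)]{Strobl18}
E.~V. Strobl. A constraint-based algorithm for causal discovery with cycles,
latent variables and selection bias. arXiv:1805.02087, 2018.

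\bibitem[Tian et~al.(1998)]{Tian98}
J.~Tian, A.~Paz and J.~Pearl. Finding minimal d-separators. Technical Report
R-254, UCLA, 1998.

\bibitem[Wang and Zhou(2026)]{Wang26}
T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with
background knowledge is NP-hard in the presence of latent variables.
arXiv:2612.24476, 2026.

\bibitem[Zhang(2008)]{Zhang08}
J.~Zhang. On the completeness of orientation rules for causal discovery in the
presence of latent confounders and selection bias. \emph{Artificial
Intelligence}, 172:1873--1896, 2008.

\end{thebibliography}

\section{Appendix: Algorithms} \label{sec_algs}

\subsection{The FCI Algorithm}

FCI begins with circles at all endpoints of the skeleton and applies rules
R0--R10 of \citet{Zhang08}. Every endpoint that it orients agrees with the MAG.
Only the first five rules create arrowheads.
\begin{itemize}[leftmargin=2.5em]
\item[R0.] Orient all v-structures of the MAG.
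\item[R1.] If $X\sto Y\circstar Z$ with $X,Z$ non-adjacent, orient $Y\to Z$.
\item[R2.] If $X\to Y\sto Z$ or $X\sto Y\to Z$ with $X,Z$ adjacent, orient
$X\sto Z$.
\item[R3.] If $A\sto Y\sfrom B$ is a v-structure, $X$ is adjacent to $A$, $B$ and
$Y$, and the edges from $A$ and $B$ have circles at $X$, orient $X\sto Y$.
\item[R4.] A path $\langle A,Q_1,\dots,Q_s,X,Y\rangle$ with $s\ge1$ is
\emph{discriminating} if $A,Y$ are non-adjacent and every $Q_i$ is a collider on
the path and a parent of $Y$. Given such a path with $X\circstar Y$, orient
$X\to Y$ if $X\in\Sep(A,Y)$, and $Q_s\leftrightarrow X\leftrightarrow Y$
otherwise.
\end{itemize}
R5 places tails at all endpoints of a cycle of length at least four whose
endpoints are all circles and whose consecutive triples are all unshielded. R6
turns every circle at an end of an undirected edge into a tail. R7 applies to an
unshielded triple $\langle X,Y,Z\rangle$ whose first edge has a tail at $X$ and a
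circle at $Y$, and it orients $Y\tailstar Z$. R8--R10 add tails to edges that
already have an arrowhead.

\subsection{The CCI Algorithm}

We only use CCI in Proposition \ref{prop_chain}, where necessary conditions for
each orientation suffice; see \citet{Strobl18} for the full algorithm. Steps 1
and 4 of CCI orient nothing, and Step 2 is R0. Step 3 places an arrowhead
$I\sto K$ only if $K\notin\Sep(I,J)$ depends on both $I$ and $J$ given
$\Sep(I,J)$ for some $J$. Step 5 needs a non-empty set that separates the ends of
a v-structure. Step 6 needs a non-empty separating set that stops separating when
one vertex is added.

An edge $(U,V)$ is \emph{potentially 2-triangulated} with respect to $K$ if some
$T$ is adjacent to both $U$ and $V$, the edge between $V$ and $T$ has no
arrowhead, the edge between $U$ and $T$ has no tail at $T$, and a path without
arrowheads joins $T$ to $K$ while avoiding $V$. Step 7 of CCI applies seven
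rules:
\begin{enumerate}
\item Given an unshielded triple $I\sto J\circstar K$, it orients $J\tailstar K$.
It adds an arrowhead at $K$ unless $(I,J)$ is potentially 2-triangulated with
respect to $K$.
\item Given an unshielded triple $I\tailstar J\circstar K$, it orients
$J\tailstar K$ unless $(K,J)$ is potentially 2-triangulated with respect to $I$.
\item This rule needs an edge with two tails.
\item This rule needs $I\sto J\tailstar K$ and a path from $K$ to $I$ with at
least two edges, one of which begins with a circle while the others begin with
tails.
\item This rule needs a path with adjacent ends and at least two edges, all of
which begin with tails.
\item This rule needs a path with adjacent ends and at least two edges whose
consecutive triples are all unshielded.
\item This rule needs $J\tailstar K\startail J'$, and it orients a third edge
$I\circstar K$ as $I\tailstar K$.
\end{enumerate}

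\section{Appendix: Proofs} \label{sec_proofs}

\subsection{Utility Lemmas}

\begin{proof}[Proof of Lemma \ref{lem_district}]
Let $\Lambda(\Delta)=\bigcup_{V\in\Delta}\Lambda(V)$. Because $\bm{W}$ is closed,
these sets partition $\Anc(\bm{W}\cup\bm{S})$. If $T\in\Lambda(\Delta)$, then the
latent members of the family of $T$ lie in $\Lambda(\Delta)$, and the other
members lie in $\Fam(\Delta)$.

Suppose that $U$ and $V$ are adjacent in $\HH(\bm{W})$. Then $\MM(\bm{W})$ has a
path between them whose interior vertices are latent. Each edge of the path lies
in the family of a vertex in some $\Lambda(\Delta)$. Consecutive edges share a
latent vertex, so $\Delta$ is the same for all edges. Hence $U,V\in\Fam(\Delta)$.

Conversely, let $U,V\in\Fam(\Delta)$. If $\Lambda(\Delta)$ has no latent vertex,
then $\Delta$ is a single vertex, $\Fam(\Delta)$ is its family, and we are done.
Otherwise every member $T$ of $\Delta$ has a latent parent. The latent vertices
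of $\Lambda(T)$ are connected in $\MM(\bm{W})$, because each has a latent path to
a parent of $T$ and those parents form a clique. By the definition of $\sim$, the
latent vertices of $\Lambda(\Delta)$ are then connected as well. Both $U$ and $V$
share a family with one of them, so $U$ and $V$ are adjacent in $\HH(\bm{W})$.
\end{proof}

\begin{lemma}\label{lem_triple}
Let $\GG$ be equivalent to a DAG $\DD$ whose vertices are all observed, and let
$\langle A,V,B\rangle$ be an unshielded triple of $\DD$. Then
$V\in\Anc(\{A,B\}\cup\bm{S})$ in $\GG$ if and only if $V$ is a non-collider on
the triple in $\DD$.
\end{lemma}
\begin{proof}
Take a minimal separating set of $A$ and $B$. A non-collider belongs to it, so
Lemma \ref{lem_basic}(b) applies. A collider does not belong to it and creates a
dependence when added, so Lemma \ref{lem_basic}(a) applies.
\end{proof}

\subsection{The Lower Bound}

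\begin{proof}[Proof of Lemma \ref{lem_cover}]
We reduce from the problem of deciding whether an undirected graph on a non-empty
set $\bm{V}$ has a dominating set of size at most $d\le|\bm{V}|$
\citep{Garey79}. Let $\mathcal{N}[v]$ consist of $v$ and its neighbors. Let
$\bm{V}^*=\{v^*:v\in\bm{V}\}$ be a copy of $\bm{V}$, let
$\bm{T}=\{t_1,t_2,t_3\}$, and set
$\bm{B}=\bm{V}\cup\bm{V}^*\cup\{g,o\}\cup\bm{T}$ with $B_1=t_1$. We index each
set by its own element:
\begin{align*}
\bm{F}_v&=\mathcal{N}[v]\cup\{v^*\}\cup\bm{T},&
\bm{F}_{v^*}&=\{v^*,o\}\cup\bm{T},&
\bm{F}_{t_i}&=\bm{B}\setminus\{t_{i+1}\},\\
\bm{F}_g&=\bm{V}^*\cup\{g\}\cup\bm{T},&
\bm{F}_o&=\{g,o\}\cup\bm{T},
\end{align*}
where $t_4=t_1$. Let $\bm{E}=\bm{B}\setminus\{o\}$ and $k=d+1$.

We check (C1). Each set contains its own element. Distinct sets of the same type
are incomparable, and $\bm{F}_{t_1}$ is incomparable with $\bm{E}$. A set
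$\bm{F}_{t_i}$ contains $\bm{B}\setminus\bm{T}$ but not $\bm{T}$, while the
reverse holds for the other four types. Among these four, only the sets
$\bm{F}_v$ meet $\bm{V}$, and only they avoid $\{g,o\}$. Each of the last three
types meets a different two of $\bm{V}^*$, $\{g\}$ and $\{o\}$ and avoids the
third.

Condition (C2) holds because any two elements avoid some $t_i$. Condition (C3)
holds because each element outside $\bm{T}$ has edges to and from each $t_i$.

The sets contained in $\bm{E}$ are $\bm{F}_g$ and the $\bm{F}_v$. A cover must
use $\bm{F}_g$ to include $g$, which leaves exactly $\bm{V}$ for the other sets.
So a cover exists if and only if at most $d$ of the sets $\mathcal{N}[v]$ have
union $\bm{V}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_yes}]
No edge of $\GG$ leaves $\bm{Z}\cup\bm{B}$, which proves the second claim. We
show that the two graphs have the same $\HH(\bm{W})$ for every
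$\bm{W}\subseteq\bm{O}$. Note that $\bm{Z}$ and $\bm{C}_0$ are strongly connected
in $\GG$, and so is $\bm{B}$ by (C3).

\emph{Case 1: $\bm{W}$ has no late vertex.} Then $\bm{W}$ has no late ancestor in
either graph, so $A_2$ is isolated if present. If $\bm{W}$ also avoids $\bm{B}$,
then in both graphs $A_1$ is isolated and $\bm{W}\cap\bm{Z}$ is a clique. If
$\bm{W}$ meets $\bm{B}$, then $\bm{W}\setminus\{A_2\}$ is a clique in both. In
$\DD$, it lies in the family of its last vertex. In $\GG$, we have
$\bm{B}\subseteq\Anc(\bm{W})$, and by (C2) any two vertices of
$\{A_1\}\cup\bm{Z}\cup\bm{B}$ lie in the family of some $B_j$.

In the remaining cases, let $V^*$ denote the last vertex of $\bm{W}$, which is
late.

\emph{Case 2: $\bm{W}$ avoids $\bm{B}$.} Then $\HH(\bm{W})$ is complete in both
graphs. In $\DD$, the set $\bm{W}$ lies in the family of $V^*$. In $\GG$, this is
true of $\bm{W}\setminus\bm{Z}$. If $\bm{W}$ meets $\bm{Z}$, then its closure
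contains $\bm{Z}$, so the district $\Delta$ of $V^*$ contains $Z_{j(V^*)}$ and
$\bm{W}\subseteq\Fam(\Delta)$.

\emph{Case 3: $\bm{W}$ meets $\bm{B}$.} Let $\bm{R}$ consist of $\bm{C}_0$ and
all late $V\preceq V^*$. The closure $\overline{\bm{W}}$ of $\bm{W}$ in $\GG$
consists of $\bm{R}$ and all early vertices. For $V\in\bm{R}$, define
\[
\bm{P}^+(V)=\bigcup_{V'\in\bm{R},\,V'\succeq V}\bm{P}(V'),\qquad
\bm{P}^+(A_2)=\bigcup_{V'\in\bm{R}}\bm{P}(V').
\]
Observe that $\bm{P}^+(V)=\bm{P}^+(A_2)$ for all $V\in\bm{C}_0$. Let $\KK$ be the
following graph on $\overline{\bm{W}}$. The members of $\{A_1\}\cup\bm{Z}$ are
adjacent to all vertices. The sets $\bm{B}$ and $\bm{R}\cup\{A_2\}$ are cliques.
The neighbors in $\bm{B}$ of $V\in\bm{R}\cup\{A_2\}$ are the members of
$\bm{P}^+(V)$. We claim that $\HH(\bm{W})=\KK\proj\bm{W}$ in both graphs.

First consider $\GG$, and set $\bm{F}_0=\emptyset$. Each value $j$ that
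$j(\cdot)$ takes on $\bm{R}$ gives a district $\Delta$ of $\overline{\bm{W}}$. It
consists of $Z_j$, of $B_j$ if $j\neq0$, and of all $V\in\bm{R}$ with $j(V)=j$.
The set $\Fam(\Delta)$ consists of $A_1$, $A_2$, $\bm{Z}$, $\bm{F}_j$, $\bm{C}_0$
and all late vertices up to the last member of $\Delta$. Every other district is
a single early vertex, and $\Fam(\Delta)$ is then $\{A_1\}$, $\{A_2\}$, $\bm{Z}$
or $\{A_1\}\cup\bm{Z}\cup\bm{F}_j$. Now apply Lemma \ref{lem_district}. The set
$\bm{B}$ is a clique by (C2). A vertex of $\bm{C}_0\cup\{A_2\}$ has the neighbors
$\bigcup_{V'\in\bm{R}}\bm{F}_{j(V')}$ in $\bm{B}$, and this union equals
$\bm{P}^+(A_2)$ because we started from a cover. Any other $V\in\bm{R}$ has the
neighbors $\bigcup_{V'\in\bm{R},\,V'\succeq V}\bm{F}_{j(V')}=\bm{P}^+(V)$. The
remaining edges of $\KK$ are present by inspection. Hence
$\HH(\overline{\bm{W}})=\KK$.

Next consider $\DD$. The set $\overline{\bm{W}}$ is closed in $\DD$ too, and
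Table \ref{tab_parents} shows that its moral graph is $\KK$. Delete its vertices
outside $\Anc(\bm{W})$ one at a time, from last to first. Each deleted vertex has
no remaining children. It belongs to $\bm{C}_0$ or $\bm{B}$ without being the
first vertex of that set, so its parents form the family of its predecessor. Each
deletion therefore removes one simplicial vertex from the moral graph and leaves
all other edges in place. Hence $\MM(\bm{W})\proj\bm{W}=\KK\proj\bm{W}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_no}]
Take any graph equivalent to $\DD$ with $Z\not\le Y$. Ancestors, $\le$, $\bm{S}$,
closed sets and districts refer to this graph unless we say otherwise. Write
$\bm{C}_i=\{C_i\}$ for $i\ge1$.

\emph{Step 1: two non-ancestral relations.} In $\DD$, the vertices $A_2$ and
$Z_0$ are separated by the other early vertices, and every late vertex is their
common child. Lemma \ref{lem_basic}(a) gives:
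\begin{equation}\label{eq_late}
\text{no late vertex is an ancestor of an early vertex or of }\bm{S}.
\end{equation}
Likewise $A_1$ and $Z_0$ are separated by the rest of $\{A_1,A_2\}\cup\bm{Z}$,
and every member of $\bm{B}$ is their common child. So no member of $\bm{B}$ is
an ancestor of $\{A_1,A_2\}\cup\bm{Z}\cup\bm{S}$.

\emph{Step 2: the descendants of $\bm{B}$.} Let $C\notin\bm{Y}$ be late and let
$Y'\in\bm{Y}$. For any $B\in\bm{P}(C)$, the triple $B\to C\to Y'$ of $\DD$ is
unshielded. Lemma \ref{lem_triple} and \eqref{eq_late} give $C\le Y'$. Next, for
every $B\in\bm{B}$, the triple $B\leftarrow Z\to Y$ of $\DD$ is unshielded. Since
$Z\not\le Y$, we obtain $Z\le B$. Now $B\le C$ would imply $Z\le B\le C\le Y$.
Together with Step 1, this shows:
\begin{equation}\label{eq_B}
\text{every descendant of $\bm{B}$ in $\bm{O}\cup\bm{S}$ belongs to }
\bm{B}\cup\bm{Y}.
\end{equation}

\emph{Step 3: a chain of closed sets.} Let $0\le i\le n$ and $C\in\bm{C}_i$. The
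sets $\bm{P}(C)$ and $\bm{P}(C_{i+1})$ are incomparable by (C1). So $\DD$ has
unshielded triples $B\to C\to C_{i+1}$ and $B'\to C_{i+1}\leftarrow C$ with
$B,B'\in\bm{B}$. Lemma \ref{lem_triple} and \eqref{eq_late} give $C\le C_{i+1}$
and $C_{i+1}\not\le C$.

Let $\bm{W}_i$ consist of the early vertices and
$\bm{C}_0\cup\dots\cup\bm{C}_i$. We claim that $\bm{W}_i$ is closed. Otherwise,
by \eqref{eq_late}, some observed $V\notin\bm{W}_i$ is an ancestor of a late
vertex in $\bm{W}_i$, and hence $V\le C$ for some $C\in\bm{C}_i$. But
$C_{i+1}\le V$ by the previous paragraph and Step 2. This contradicts
$C_{i+1}\not\le C$.

The set $\bm{W}_i$ is also closed in $\DD$, where its last vertex has no children
in $\bm{W}_i$. By equivalence:
\begin{equation}\label{eq_nbr}
\text{the neighbors in $\bm{B}$ of the last vertex $C$ of $\HH(\bm{W}_i)$ form
the set }\bm{P}(C).
\end{equation}

\emph{Step 4: counting districts.} For $B\in\bm{B}$, let $\phi(B)$ consist of $B$
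and its projected parents in $\bm{B}$. By \eqref{eq_B}, a member of $\bm{B}$ is
not a projected parent of any vertex in $(\bm{W}_n\cup\bm{S})\setminus\bm{B}$.
Every district $\Delta$ of every $\bm{W}_i$ therefore satisfies
\begin{equation}\label{eq_phi}
\Fam(\Delta)\cap\bm{B}=\bigcup_{B\in\Delta\cap\bm{B}}\phi(B).
\end{equation}
For $1\le i\le n$, let $\Delta_i$ be the district of $\bm{W}_i$ that contains
$C_i$. Since $\bm{W}_{i-1}$ is closed, $C_i$ is not a projected parent of any
other vertex in $\bm{W}_i\cup\bm{S}$. Lemma \ref{lem_district} and
\eqref{eq_nbr} then give $\Fam(\Delta_i)\cap\bm{B}=\bm{F}_i$. In particular,
$\Delta_i$ meets $\bm{B}$ by \eqref{eq_phi}.

Let $i<j\le n$. The set $\Delta_i$ is connected under $\sim$ and lies in
$\bm{W}_j\cup\bm{S}$, so it is either contained in $\Delta_j$ or disjoint from
it. Containment would give $\bm{F}_i\subseteq\bm{F}_j$, contrary to (C1). Thus
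$\Delta_1,\dots,\Delta_n$ are disjoint, and each meets the $n$-element set
$\bm{B}$. It follows that each $\Delta_i$ contains exactly one member $B$ of
$\bm{B}$, that this member has $\phi(B)=\bm{F}_i$, and that every member of
$\bm{B}$ arises in this way.

\emph{Step 5: extracting the cover.} A district $\Delta$ of $\bm{W}_0$ that meets
$\bm{B}$ meets some $\Delta_i$ and is therefore contained in it. By
\eqref{eq_phi}, $\Fam(\Delta)\cap\bm{B}$ is thus empty or equal to some
$\bm{F}_i$ for every district $\Delta$ of $\bm{W}_0$. Let $C$ be the last vertex
of $\bm{C}_0$. By \eqref{eq_late}, every district $\Delta$ of $\bm{W}_0$ with
$C\in\Fam(\Delta)$ meets $\bm{C}_0$, so there are at most $k$ such districts. By
Lemma \ref{lem_district} and \eqref{eq_nbr}, their sets $\Fam(\Delta)\cap\bm{B}$
have union $\bm{E}$.
\end{proof}

\subsection{The Matching Guarantee}

We use the notation of Section \ref{sec_guarantee}. Lemma \ref{lem_basic}(b)
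implies $\Anc(\bm{W}_{AB}\cup\bm{S})=\Anc(\{A,B\}\cup\bm{S})$.

\begin{proof}[Proof of Lemma \ref{lem_witness}]
(a) Let $A,B$ witness $Y\rhd X$. Then $X'\in\Anc(\{A,B\}\cup\bm{S})$, so we may
assume that $Y'\ne Y$. Lemma \ref{lem_basic}(a) gives
$Y\notin\Anc(\bm{W}_{AB}\cup\bm{S})$. Hence $Y'$ is a proper descendant of $Y$,
and since $\DD$ is acyclic, $Y'$ is not a vertex of $\MM(\bm{W}_{AB}\cup\{Y\})$.
This graph has a path from $A$ to $B$ that avoids $\Sep(A,B)$. The same path lies
in $\MM(\bm{W}_{AB}\cup\{Y'\})$ and avoids $Y'$. So
$A\nci B\mid\Sep(A,B)\cup\{Y'\}$.

(b) The path $A\sto Y\sfrom B$ is m-connecting given any set that contains $Y$.
Hence $Y\notin\Sep(A,B)$, and the pair $A,B$ is a witness.

(c) Let $V_0,\dots,V_r$ witness $X\Rightarrow Y$. We have $Z\not\le V_i$ for all
$i$. For $i\ge1$, this follows from $V_i\le Y$ and $Z\not\le Y$. For $i=0$, it
follows from $V_1\le Z$ and $V_1\not\le V_0$. So $Z$ is not on the path, and any
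edge between $V_i$ and $Z$ has an arrowhead at $Z$. If such an edge existed for
some $i\le r-2$, then $V_i\sto Z\leftarrow Y$ would be a v-structure, and (b)
would give $Z\rhd Y$. Thus $Z$ is adjacent to none of $V_0,\dots,V_{r-2}$. If $X$
and $Z$ are adjacent, then the edge is $X\to Z$, and $V_0,\dots,V_{r-1},Z$
witnesses $X\Rightarrow Z$. Otherwise $V_0,\dots,V_r,Z$ witnesses
$Y\Rightarrow Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_fci}]
We use induction on the order in which FCI places arrowheads. Vertices are named
as in Section \ref{sec_algs}. Recall that $X\Rightarrow Y$ implies that $X\to Y$
is in $\DD'$.

\emph{R0 and R3.} Apply Lemma \ref{lem_witness}(b). In R3, the vertex $X$ is a
non-collider on the unshielded triple $\langle A,X,B\rangle$ of $\DD'$, because
R0 did not orient that triple. Hence $X\in\Sep(A,B)$.

\emph{R1.} The arrowhead $X\sto Y$ has a witness, and $Y\to Z$ is in $\DD'$. If
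$Y\rhd X$, then the path $X,Y,Z$ witnesses $Y\Rightarrow Z$. If $X\Rightarrow Y$,
then Lemma \ref{lem_witness}(c) gives $Z\rhd Y$ or $Y\Rightarrow Z$.

\emph{R2.} Both $X\sto Y$ and $Y\sto Z$ have witnesses, and at least one of the
two edges is directed in $\DD'$. Assume that $Z\rhd X$ fails. If $X\to Y$ is in
$\DD'$, then $Z\rhd Y$ fails by Lemma \ref{lem_witness}(a), so $Y\Rightarrow Z$
and $Y\to Z$ is in $\DD'$. If $Y\to Z$ is in $\DD'$, then $Y\rhd X$ fails by the
same lemma, so $X\Rightarrow Y$ and $X\to Y$ is in $\DD'$. Each case implies the
other, so all of these conclusions hold. Lemma \ref{lem_witness}(c) now gives
$X\Rightarrow Z$.

\emph{R4.} FCI has already oriented $X\sto Q_s\to Y$, so the argument for R2
covers the arrowhead at $Y$. It remains to treat the arrowheads at $X$ when $X$
is a collider on the path. Every $Q_i$ belongs to $\Sep(A,Y)$ by induction on
$i$: once $Q_1,\dots,Q_{i-1}$ belong to it, the path
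$\langle A,Q_1,\dots,Q_i,Y\rangle$ can only be blocked at $Q_i$. The
discriminating path is therefore m-connecting given $\Sep(A,Y)\cup\{X\}$. Hence
$X\notin\Sep(A,Y)$, and the pair $A,Y$ witnesses both $X\rhd Q_s$ and $X\rhd Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_record}]
Let $A,B$ witness $Y\rhd X$, and set $\bm{T}=\Sep(A,B)$ and
$\bm{W}=\bm{W}_{AB}\cup\{X\}$. We have $Y\notin\bm{W}$ by Lemma
\ref{lem_basic}(a). Since $X\in\Anc(\{A,B\}\cup\bm{S})$, adding $X$ changes
neither $\MM(\bm{W}_{AB})$ nor $\MM(\bm{W}_{AB}\cup\{Y\})$. So $\bm{T}$ separates
$A$ from $B$ in $\MM(\bm{W})$, while $\MM(\bm{W}\cup\{Y\})$ has a path $\Pi$ from
$A$ to $B$ that avoids $\bm{T}\cup\{Y\}$.

If $X$ is not an interior vertex of $\Pi$, then Step 2 succeeds with the pair
$A,B$. Otherwise $X\notin\bm{W}_{AB}$, and $\bm{T}$ separates $X$ from at least
one of $A$ and $B$ in $\MM(\bm{W})$, say from $B$. Then
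$X\ci B\mid\bm{T}\cup\{A\}$, whereas the part of $\Pi$ between $X$ and $B$ shows
that $X\nci B\mid\bm{T}\cup\{A,Y\}$. So Step 2 succeeds with the pair $X,B$.

Now let $V_0,\dots,V_r$ witness $X\Rightarrow Y$. Lemma \ref{lem_witness}(a)
gives $V_j\rhd V_0$ for all $j\ge1$, so Step 2 records $V_j\not\le V_0$. Let
$i\le r-1$ be the largest index such that $i=0$ or Step 3 records $V_i\le Y$.
Suppose that $i\le r-2$. Then $V_i$ and $Y$ are non-adjacent, and the path
$V_i,\dots,V_r$ has no collider. Hence $\Sep(V_i,Y)$ contains some $V_j$ with
$i<j<r$. Step 3 with $U=V_i$ records $V_j\le Y$, using $V_j\not\le V_0$ if $i=0$
and $V_i\le Y$ otherwise. This contradicts the choice of $i$. So $i=r-1\ge1$, and
$X\le Y$ is recorded.
\end{proof}

\subsection{The Two Examples}

\begin{proof}[Proof of Proposition \ref{prop_chain}]
Let $\KK$ be the moral graph of $\DD_n$, which is its skeleton plus an edge
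between $A_1$ and $A_2$. The vertices $X_n,X_{n-1},\dots$ are successively
simplicial. So $\HH(\bm{W})=\KK\proj\bm{W}$ whenever $\bm{W}$ contains some
$X_i$. The oracle therefore agrees with separation in $\KK$, with the single
exception that $A_1\ci A_2\mid\emptyset$.

\emph{FCI.} R0 places two arrowheads at $X_0$. R1 then orients $X_0\to X_1$,
$X_0\to X_2$ and $X_1\to X_3$. For $i\ge2$, R1 uses $X_{i-2}\to X_i$ to orient
the edges from $X_i$ to $X_{i+1}$ and $X_{i+2}$. Of the $4n+2$ endpoints, this
leaves those at $A_1$ and $A_2$ and those between $X_1$ and $X_2$. They remain
circles, because we obtain an equivalent DAG by replacing $A_i\to X_0$ with
$A_i\sim X_0$ or by reversing $X_1\to X_2$. So FCI orients $4n-2$ endpoints, and
Theorem \ref{thm_half}(b) gives the bound for Algorithm 1.

\emph{Invariant endpoints.} Keep $A_1\to X_0\leftarrow A_2$, and assign new
parents as follows: $\{X_0,X_2\}$ to $X_1$; $\{X_{i-2},X_{i-1}\}$ to $X_i$ for
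odd $i\ge3$; $\{X_{i+1},X_{i+2}\}$ to $X_i$ for even $2\le i\le n-2$; and
$\{X_{n-1}\}$ to $X_n$. Every three consecutive $X_i$ form a family, and the
moral graph is again $\KK$. The new graph contains the cycle
\[
X_1\to X_3\to\dots\to X_{n-1}\to X_n\to X_{n-2}\to\dots\to X_2\to X_1 .
\]
If $\bm{W}$ meets this cycle, then $\MM(\bm{W})=\KK$. Otherwise $\MM(\bm{W})$ is
the same as in $\DD_n$. The two graphs are therefore equivalent, so none of the
$2n-4$ arrowheads at $X_3,\dots,X_n$ is invariant. This leaves at most $2n+2$
endpoints.

\emph{CCI.} By the description of the oracle, Step 3 of CCI can only use the pair
$A_1,A_2$, and Steps 5 and 6 never apply. CCI thus enters Step 7 with only the
two arrowheads at $X_0$. We show by induction that it never goes beyond nine
endpoints: these two, the four on $X_0\to X_1$ and $X_0\to X_2$, and the tails of
$X_1\to X_3$, $X_2\to X_3$ and $X_2\to X_4$. Assume that only such endpoints have
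been oriented. Then the subgraph on $X_1,\dots,X_n$ has no arrowhead, and it
stays connected after the deletion of any one vertex.
\begin{enumerate}
\item The edges $(X_0,X_1)$ and $(X_0,X_2)$ are potentially 2-triangulated with
respect to every $X_i$ with $i\ge3$, through the triangle $X_0,X_1,X_2$. So Rule
1 only produces listed endpoints.
\item With $I=X_0$, Rule 2 only produces listed tails. With $I\in\{X_1,X_2\}$,
the edge $(K,J)$ lies in a triangle within $X_3,\dots,X_n$, where all endpoints
are circles. It is thus potentially 2-triangulated with respect to $I$.
\item No edge has two tails.
\item If $I=A_i$, then the last edge of the path begins with an arrowhead. If
$I=X_0$, then $K\in\{X_3,X_4\}$, so neither the first nor the last edge begins
with a tail.
\item Such a path would run from $X_0$ to $X_3$ or $X_4$, but these are not
adjacent to $X_0$.
\item The path would close a cycle, so it avoids $A_1$ and $A_2$. In an
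unshielded triple $\langle X_a,X_b,X_c\rangle$, the index $b$ lies between $a$
and $c$, and $|a-c|\ge3$. The indices along the path are therefore monotone, and
its ends are non-adjacent.
\item We would have $K=X_3$ and $I\in\{X_4,X_5\}$. The new tail would be false in
$\DD_n$, contrary to the soundness of this rule \citep{Strobl18}. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sel}]
In the DAG of Section \ref{sec_examples}, we have $\MM(\bm{W})=\KK$ for all
$\bm{W}$. The skeleton is $\KK$, and there are no v-structures. R5 orients a
cycle $Q_1,Q_2,Q_3,Q_4$ with $Q_i\in\bm{Q}_i$, and R6 places tails at all
endpoints at these four vertices. For any other $V\in\bm{Q}_i$, R7 applies to
$\langle Q_{i-1},V,Q_{i+1}\rangle$ and makes the second edge undirected. R6 then
orients all endpoints at $V$. So FCI orients every endpoint.

Now build a graph without latent or selection variables. Place any complete DAG
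on $\bm{Q}_1\cup\bm{Q}_2$. Give one vertex of $\bm{Q}_3$ the family
$\bm{Q}_2\cup\bm{Q}_3$, give one vertex of $\bm{Q}_4$ the family
$\bm{Q}_4\cup\bm{Q}_1$, and give every other vertex of $\bm{Q}_3\cup\bm{Q}_4$ the
family $\bm{Q}_3\cup\bm{Q}_4$. The moral graph is $\KK$. The set
$\bm{Q}_3\cup\bm{Q}_4$ is strongly connected because $|\bm{Q}_3|,|\bm{Q}_4|\ge2$.
If $\bm{W}$ meets this set, then $\MM(\bm{W})=\KK$. Otherwise both $\HH(\bm{W})$
and $\KK\proj\bm{W}$ are complete. The new graph is thus equivalent to the DAG.

After rotating the indices, any given edge of $\KK$ lies within
$\bm{Q}_1\cup\bm{Q}_2$. The complete DAG can direct it either way, and no edge
enters $\bm{Q}_1\cup\bm{Q}_2$ from outside. So neither of its endpoints is
invariant.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem \ref{thm_hard}]
Take an instance from Lemma \ref{lem_cover}. Let $m=2n+k+3$ be the number of
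vertices outside $\bm{Z}\cup\bm{Y}$, and build $\DD$ with
$N=\lfloor3m/\varepsilon\rfloor+1$. This takes polynomial time.

Let $Z\in\bm{Z}$ and $Y\in\bm{Y}$. The arrowhead of $Z\to Y$ is invariant by
Lemma \ref{lem_triple}, since $Z\to Y\leftarrow A_2$ is a v-structure. FCI also
orients the tail. Indeed, R0 gives $B_1\sto C_1$ and $Z\sto C_1$ through
v-structures with $A_2$, R1 gives $C_1\to Y$, and R4 applies to
$\langle B_1,C_1,Z,Y\rangle$.

An edge within $\bm{Z}$ or within $\bm{Y}$ lies in no unshielded triple.
Reordering either set therefore gives an equivalent DAG, and FCI orients neither
endpoint of such an edge. The edges that touch the other $m$ vertices have at
most $2m(2N+m)\le6mN$ endpoints. Hence
\[
2N^2\le|\FCI(\DD)|\le2N^2+6mN,\qquad\text{where }6mN<2\varepsilon N^2 .
\]

If a cover exists, then by Lemma \ref{lem_yes} no tail of an edge from $\bm{Z}$
to $\bm{Y}$ is invariant. So
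\[
|\Inv(\DD)|\le N^2+6mN<(1+2\varepsilon)N^2\le(\tfrac12+\varepsilon)|\FCI(\DD)|.
\]
If no cover exists, then by Lemma \ref{lem_no} all of these tails are invariant.
So
\[
|\Inv(\DD)|\ge2N^2\ge(1-\varepsilon)|\FCI(\DD)|.
\]
This proves (a) and (b). An algorithm as in (c) would output at least
$(1+2\varepsilon)N^2$ endpoints exactly when no cover exists, which proves (c).
The graph in Lemma \ref{lem_yes} has no selection variables, so the last claim
follows too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_half}]
Consider any directed graph. The statements recorded in Step 2 are true by Lemma
\ref{lem_basic}(a). In Step 3, Lemma \ref{lem_basic}(b) gives $X\le U$ or
$X\le Y$, and either premise then yields $X\le Y$. So the algorithm is sound.
Step 2 makes at most six queries for each choice of $A,B,X,Y$. Step 3 makes no
queries and records at most $p^2$ statements.

(a) By Lemmas \ref{lem_fci} and \ref{lem_record}, the algorithm orients the
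arrowhead at $Y$ or a tail at $X$. In the second case, the tail is invariant by
soundness, so FCI orients it too.

(b) The MAG has no undirected edge, so R5 never fires. Then R6 and R7 never fire
either, and every edge on which FCI orients an endpoint has an arrowhead. By (a),
Algorithm 1 orients at least one of the two endpoints of every such edge.

(c) Queries take polynomial time by \eqref{eq_moral}. We implement Step 1 as in
\citet{Tian98}. By Lemma \ref{lem_basic}(b), it suffices to consider subsets of
$\overline{\{A,B\}}\setminus\{A,B\}$, and all of them are evaluated in the same
undirected graph $\MM(\{A,B\})$. If the whole set does not separate, then $A$ and
$B$ are adjacent. Otherwise we remove vertices one at a time for as long as
separation is preserved, which yields a minimal separating set.
\end{proof}

\end{document}
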